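# Neural Dueling Bandits: Minimax-Optimal Regret and Adaptation to the Unknown Reward Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In neural dueling bandits, a learner repeatedly selects two of $K$ arms and observes a noisy preference governed by a non-linear reward. Verma et al. (2025) bound the regret by $\widetilde O(\widetilde d\sqrt T+B\sqrt{\lambda\widetilde dT})$, where $\widetilde d$ is an effective dimension, $\lambda$ is the regularizer, and $B$ is a known bound on the norm of the reward. For Bradley–Terry–Luce preferences, we improve this to $\widetilde O(\sqrt{\widetilde dT}+B\sqrt{\lambda\min\{K,\widetilde d\}T})$, with no burn-in term. At the best $\lambda$, this bound is minimax optimal up to logarithmic factors, jointly in $T$, $K$ and $B$, on every non-degenerate context domain. For weak regret, our algorithm attains the optimal rate for all $B$ in a polynomial range at once, without being given $B$, $\lambda$ or $\widetilde d$. We prove that no algorithm can do the same for average regret.

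## 1 Introduction

Contextual dueling bandits describe systems that learn from comparisons, such as recommenders and language models trained on human preferences (Saha, 2021; Bengs et al., 2022). In every round, the learner presents two arms and learns which one is preferred. To allow non-linear rewards, Verma et al. (2025) estimate the reward with a wide neural network. Their main result (Theorems 2 and 3 of their paper) bounds the average regret, and hence the weak regret, by

$$\widetilde O\Big(\big(\sqrt{\widetilde d}/\kappa_\mu+B\sqrt{\lambda/\kappa_\mu}\big)\sqrt{T\widetilde d}\Big),\tag{1}$$

where $\kappa_\mu$ is the smallest slope of the link function.

This guarantee has three limitations. It is vacuous once $\widetilde d\ge\sqrt T$. The norm $B$ is multiplied by $\sqrt{\widetilde d}$ even when there are few arms. Finally, the algorithms need $B$, which depends on the unknown reward. Layered elimination (Valko et al., 2013; Kayal et al., 2025; Bae & Lee, 2026b) addresses the first limitation in neighbouring settings. Regression oracles (Saha & Krishnamurthy, 2022; Deb et al., 2026) address the second, but multiply the entire bound by $\sqrt K$.

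In this paper, we show that the regret is governed by

$$D=\inf_{\lambda>0}\big\{\gamma_\lambda+\lambda B^2\min\{K,\gamma_\lambda\}\big\},\tag{2}$$

where $\gamma_\lambda$ is an effective dimension that counts only one pair of arms per round. We give a polynomial-time algorithm with a slack parameter $R\in(0,\infty]$. Its weak regret is $\widetilde O(\sqrt{TD}+TD/R)$ and its average regret is $\widetilde O(R+TD/R)$ (Theorem 2).

With $R=\sqrt{TD}$, both regrets are $\widetilde O(\sqrt{TD})$, which is optimal (Theorem 3). With $R=\infty$, the weak regret is optimal without tuning. The trade-off for average regret is unavoidable (Theorem 4). Thus the two regrets have the same minimax rate when $B$ is known, and they separate when it is not.

The main obstacle is the non-linear link, which turns noise in an estimate into bias. We randomly discard preferences in a way that makes the update an odd function of the estimation error, in distribution. This removes the noise-induced bias and yields confidence widths whose multiplier does not depend on the dimension (Theorem 1).

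## 2 Problem Setting

**Contextual dueling bandits.** Let $\mathcal X$ be a set of context-arm feature vectors $x\in\mathbb R^d$ with $\|x\|_2=1$ and $x_j=x_{j+d/2}$. In round $t\in[T]$, where $T\ge2$, the learner sees a non-empty set $\mathcal X_t\subset\mathcal X$ of at most $K$ arms and selects $x_{t,1},x_{t,2}\in\mathcal X_t$. The sets are arbitrary but fixed before play, as the network approximation lemmas behind (1) also require. A *pair* always means an ordered pair of arms offered in the same round.

**Stochastic preference model.** The feedback $y_t\in\{0,1\}$ follows the Bradley–Terry–Luce (BTL) model:

$$\mathbb P\{y_t=1\}=\mu\big(f(x_{t,1})-f(x_{t,2})\big),\qquad \mu(u)=1/(1+\mathrm e^{-u}).$$

As in Verma et al. (2025), $|f|\le1$ on the offered arms, so $\kappa_\mu\in[0.1,0.25]$. They state (1) for other links as well. Our results concern the BTL link.

**Performance measure.** With $f_t^\star=\max_{x\in\mathcal X_t}f(x)$, the average and weak regrets are

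$$\mathfrak R_T^a=\sum_{t=1}^T\Big[f_t^\star-\tfrac12\big(f(x_{t,1})+f(x_{t,2})\big)\Big],\qquad \mathfrak R_T^w=\sum_{t=1}^T\Big[f_t^\star-\max_{i}f(x_{t,i})\Big].$$

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\mathrm{clip}_c$ for the projection onto $[-c,c]$.

## 3 Adaptive Neural Dueling Bandits

### 3.1 Reward Function Estimation from Subsampled Preferences

We use the ReLU network $\sqrt m\,W_L\mathrm{ReLU}(\cdots\mathrm{ReLU}(W_1x))$ of depth $L\ge2$ and width $m$, with the symmetric initialization $\theta_0$ of Zhou et al. (2020). Let $h(x;w)$ be its output at parameters $\theta_0+w/\sqrt m$, and let $\varphi(x)=\nabla_wh(x;0)$. The initialization gives $h(x;0)=0$.

Fix $\delta\in(0,1)$ and a crude upper bound $\bar B\ge1$ on the reward norm. The latter affects only logarithmic factors and the width. Let $\Lambda$ be the set of powers of two in $[\bar B^{-2},2LT]$, and put

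$$J=\lceil\log_2T\rceil,\quad I=|\Lambda|+1,\quad \iota=\log\frac{16J^2IT^2K^2L\bar B}{\delta},\quad M=1000,\quad\beta=13M\iota.$$

An *estimator* with regularizer $\lambda\in\Lambda$ has stages $k=1,\dots,J$. Stage $k$ holds parameters $w^k$, initially $0$, and a matrix $V^k$, initially $\lambda\mathbf I$. For a pair $p=(x,x')$, write

$$z=\varphi(x)-\varphi(x'),\qquad u(p)=f(x)-f(x'),\qquad v^k=h(x;w^k)-h(x';w^k),\qquad v^0=0.$$

The *grade* of $p$ is the largest $k\in\{0,\dots,J\}$ such that $\beta\|z\|_{(V^{n})^{-1}}\le1$ for all $1\le n\le k$.

**Prediction.** The estimator returns the interval $\hat u(p)\pm\sigma(p)$, where

$$(\hat u(p),\sigma(p))=\begin{cases}\big(v^J,\ 2\beta\|z\|_{(V^J)^{-1}}\big)&\text{if $p$ has grade }J,\\(0,\ 2)&\text{otherwise.}\end{cases}$$

**Update.** Suppose it receives a pair of grade $k$ with label $y$, where $y=1$ means that $x$ won. It computes $v^0,\dots,v^J$ and then performs the following steps.

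- *Learning step (if $k\ge1$).* Let $c=\mathrm{clip}_3(v^k)$. Set $s=2y-1$ with probability $\exp(-(3+(2y-1)c)/2)$, and $s=0$ otherwise. Draw $\xi$ with distribution function $\mu$, and set
$$V^k\leftarrow V^k+zz^\top,\qquad w^k\leftarrow w^k+(V^k)^{-1}z\,\big[128(s+\xi)+c-v^k\big].\tag{3}$$
- *Copying step (if $k<J$).* Set
$$V^{k+1}\leftarrow V^{k+1}+\tfrac1{16}zz^\top,\qquad w^{k+1}\leftarrow w^{k+1}+\tfrac1{16}(V^{k+1})^{-1}z\,(v^k-v^{k+1}).\tag{4}$$

The matrices, grades and widths depend on the pairs received, but not on their labels.

### 3.2 The Algorithm

The algorithm has levels $j=0,\dots,J$, each with one estimator for every $\lambda\in\Lambda$. Let $q_j=2^j/(2^{J+1}-1)$ and $\varepsilon_j=R/(q_jT)$. Ties are broken by a fixed order.

> **NDB-Ada.** Tuning parameters: $\delta$, $\bar B$, $m$ and $R\in(0,\infty]$. In round $t$:
>
> 1. Set $A_{t,0}=\mathcal X_t$, and let $\bar x_{t,0}$ be its first arm.
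> 2. For $j=0,\dots,J-1$:
>    - For each $x\in A_{t,j}$, compute a score $S_{t,j}(x)$. Start from $0$, project successively onto the level-$j$ intervals for $(x,\bar x_{t,j})$ in *decreasing* order of $\lambda$, and apply $\mathrm{clip}_2$.
>    - Let $\bar x_{t,j+1}$ maximize $S_{t,j}$, and set $A_{t,j+1}=\{x\in A_{t,j}:S_{t,j}(x)\ge S_{t,j}(\bar x_{t,j+1})-2\varepsilon_j\}$.
> 3. Draw a level $j_t$ from $(q_j)$, and select $x_{t,1}=\bar x_{t,j_t}$.
> 4. Select $x_{t,2}\in A_{t,j_t}$ by one of $I$ equally likely rules. One rule picks a uniformly random arm. For each $\lambda\in\Lambda$, one rule maximizes the width $\sigma(x,x_{t,1})$ of the level-$j_t$ estimator with regularizer $\lambda$.
> 5. Observe $y_t$. Update all estimators of level $j_t$ with the pair $(x_{t,2},x_{t,1})$ and the label $1-y_t$.

When $R=\infty$, no arm is eliminated. The first arm is then greedy for the preceding level, and the second arm only explores.

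### 3.3 Regret Analysis

We use the same neural tangent kernel (NTK) as Verma et al. (2025). Start from $\Sigma^1=\widetilde\Sigma^1=x^\top x'$. For standard normal $a,a'$ with correlation $\Sigma^l$, let

$$\Sigma^{l+1}=2\,\mathbb E[a_+a'_+],\qquad\widetilde\Sigma^{l+1}=2\widetilde\Sigma^l\,\mathbb P\{a>0,a'>0\}+\Sigma^{l+1}.$$

The NTK is $H(x,x')=(\widetilde\Sigma^L+\Sigma^L)/2$. It is a continuous function of $x^\top x'$. By induction on $l$, it equals $c_L=(L+1)/2$ on the diagonal and lies in $[0,c_L-1/2]$ for orthogonal vectors. Let $\mathbf H$ be its Gram matrix on all offered arms, and let $\mathbf h$ be the vector of their rewards.

**Assumption 1.** On the offered arms, $|f|\le1$, and $f$ agrees with a function of norm at most $B$ in the reproducing kernel Hilbert space of $H$.

The conditions $\mathbf H\succeq\lambda_0\mathbf I$ and $\sqrt{2\mathbf h^\top\mathbf H^{-1}\mathbf h}\le B$ of Verma et al. (2025) give the required function by minimum-norm interpolation. We do not need $\lambda_0>0$.

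Our effective dimension is

$$\gamma_\lambda=1+\max\log\det\Big(\mathbf I+\lambda^{-1}\sum_{t=1}^Tz_tz_t^\top\Big),$$

where the maximum is over the choice of one pair, with feature difference $z_t$, in each round. The quantity $\widetilde d$ in (1) sums over all pairs, so $\gamma_{\lambda/\kappa_\mu}\le1+\widetilde d$. Note that $\gamma_\lambda$ is non-increasing and $\lambda\gamma_\lambda$ is non-decreasing in $\lambda$.

In Theorems 1 and 2, we suppose that Assumption 1 holds with $B\le\bar B$, and that $m\ge\mathrm{poly}(T,K,L,\bar B,\log(1/\delta))$. Appendix A.1 defines a set of *good* initializations, of probability at least $1-\delta/2$.

**Theorem 1.** *Fix a good $\theta_0$ and $\lambda\in\Lambda$. Give an estimator a deterministic sequence of pairs $p_1,p_2,\dots$ from distinct rounds, with independent BTL labels. Let the subscript $i$ denote the state after $i$ updates, and define the excess error*

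$$b_i(p)=\big(|\hat u_i(p)-u(p)|-\sigma_i(p)-4/\sqrt T\big)_+.$$

*With probability at least $1-4JT^2K^2\mathrm e^{-\iota}$:*

*(a) For all $i$ and $p$, we have $b_i(p)\le B\sqrt\lambda\,\sigma_i(p)/\beta$, and $b_i(p)=0$ if $\lambda B^2\le\beta^2/4$.*

*(b) $\sum_ib_{i-1}(p_i)^2\le16\lambda B^2$.*

*(c) $\sum_i\sigma_{i-1}(p_i)^2\le136J\beta^2\gamma_\lambda$.*

Part (b) contains no term of order $\gamma_\lambda$. This is why $K$ multiplies only $\lambda B^2$ in (2).

**Theorem 2 (NDB-Ada).** *Let $D$ be given by (2). For every $R\in(0,\infty]$, with probability at least $1-\delta$,*

$$\mathfrak R_T^w\lesssim\iota^2\sqrt{TD}+\iota^5\frac{TD}R,\qquad\qquad\mathfrak R_T^a\lesssim\iota R+\iota^5\frac{TD}R.$$

To compare with (1), suppose $\widetilde d\ge1$. Then $D\lesssim\bar D:=\widetilde d+\lambda B^2\min\{K,\widetilde d\}$. The choice $R=\sqrt{T\bar D}$ uses only quantities that the algorithms of Verma et al. (2025) also require, and gives

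$$\mathfrak R_T^w\le\mathfrak R_T^a=\widetilde O\Big(\sqrt{\widetilde dT}+B\sqrt{\lambda\min\{K,\widetilde d\}\,T}\Big).$$

The first term of (1) shrinks by a factor $\sqrt{\widetilde d}$. The second shrinks by $\sqrt{\widetilde d/K}$ when $K<\widetilde d$. With $R=\infty$, the weak regret satisfies this bound at the true norm and the best $\lambda$, although the algorithm knows neither.

### 3.4 Proof Sketch

**Sketch for Theorem 1.** Let $\omega=v^k-u$ be the error of an unclipped prediction. The subsampled label satisfies $\mathbb P\{s=\pm1\}=\alpha\,\mathrm e^{\mp\omega/2}$, where $\alpha$ does not depend on $\omega$. Negating the error therefore negates the update in law.

We couple the estimator with a reference process that starts with zero error. Because of the added noise $\xi$, this process is an odd Lipschitz function of a Gaussian vector, so it concentrates around zero in every fixed direction. The difference between the two processes obeys a deterministic energy inequality, which gives (a) and (b).

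The symmetry is available only on pairs with small uncertainty. On other pairs, a stage copies its predecessor. The energy caused by the initial guess $v^0=0$ halves from each stage to the next.

**Sketch for Theorem 2.** The pairs played at level $j$ do not depend on that level's labels, so Theorem 1 applies. The rules in Step 4 extend its bounds from played arms to all active arms, and the successive projections compete with every $\lambda$. The squared score errors of level $j$ then sum to $\widetilde O(D/q_j)$. Its greedy arm is played in a fraction $2q_j$ of the rounds, at total cost $\widetilde O(\sqrt{q_jTD})$. Wrong eliminations cost $\widetilde O(TD/R)$, and the second arm costs a further $\widetilde O(R)$.

## 4 Further Implications: Optimality and the Price of Adaptation

### 4.1 Minimax Regret on a Given Domain

Define the maximum information gain of the NTK by

$$\Gamma(\lambda)=\sup_{x_1,\dots,x_T\in\mathcal X}\log\det\big(\mathbf I+\lambda^{-1}[H(x_i,x_j)]_{i,j}\big).$$

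It is continuous and non-increasing. Hence $\lambda B^2=\max\{1,\Gamma(\lambda)/K\}$ has a unique solution $\lambda_B$. Put $D_B=\Gamma(\lambda_B)$ and $\ell_B=1+\log(1+c_LTB^2)$.

**Theorem 3.** *Let $\mathcal X$ be any domain.*

*(a) If $B\le\bar B$ and $\theta_0$ is good, then $D\le16D_B+10$.*

*(b) Suppose $N=\lfloor D_B/(8\ell_B)\rfloor\ge3$ and $K\ge3$. Every policy has $\mathbb E\,\mathfrak R_T^w\ge\sqrt{NT}/36$ on some instance satisfying Assumption 1. For $K=2$, the same holds for $\mathfrak R_T^a$.*

Therefore, for $K\ge3$ and outside the degenerate case $D_B<24\ell_B$, both minimax regrets are $\widetilde\Theta(\sqrt{TD_B})$. NDB-Ada with $R=\infty$ attains this weak regret for all $B\le\bar B$ simultaneously.

Since $\Gamma(\lambda)\le c_LT/\lambda$ and $D_B\le K\lambda_BB^2$, we always have $D_B\le B\sqrt{c_LKT}$. For $B\ge1$, this gives regret $\widetilde O(B^{1/2}(LK)^{1/4}T^{3/4})$ with no condition on the effective dimension.

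The table compares the forms of the available bounds, writing $\gamma$ for the effective dimension and omitting logarithms and burn-in terms. The last column takes $B=1$, $\gamma\asymp(T/\lambda)^a$ with $a\in(0,1]$, and the best $\lambda$. For example, $T$ orthonormal arms give $a=1$.

| Approach | Bound | Power-law case |
|---|---|---|
| Verma et al. (2025) | $\gamma\sqrt T+B\sqrt{\lambda\gamma T}$ | $T^{\frac12+\frac a{1+a}}$ |
| Layered elimination (neighbouring settings) | $\sqrt{\gamma T}+B\sqrt{\lambda\gamma T}$ | $T^{\frac{1+a}2}$ |
| Regression oracle with regret $\gamma+\lambda B^2$ | $\sqrt{K\gamma T}+B\sqrt{\lambda KT}$ | $K^{\frac12}T^{\frac12+\frac a{2+2a}}$ |
| **This paper** | $\sqrt{\gamma T}+B\sqrt{\lambda\min\{K,\gamma\}T}$ | $\min\{T^{\frac{1+a}2},K^{\frac a{2+2a}}T^{\frac12+\frac a{2+2a}}\}$ |

For $K=T^b$ with $0<b<a$, our rate is polynomially smaller than each of the other three.

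### 4.2 Average Regret Cannot Adapt

**Theorem 4.** *For all $K,T\ge2$, there is a domain of $K$ arms with $D_1\lesssim\log(LT)$ and $D_{\sqrt T}\lesssim K\log(LT)$ that has the following property. Let $K\le R\le(K-1)\sqrt{T/32}$. If a policy has $\mathbb E\,\mathfrak R_T^a\le R$ on all instances with $B=1$, then on some instance with $B=\sqrt T$,*

$$\mathbb E\,\mathfrak R_T^a\ge\mathbb E\,\mathfrak R_T^w\ge\frac{(K-1)T}{32R}.$$

So the term $TD/R$ in Theorem 2 cannot be improved in general, beyond logarithmic factors. For instance, take $K\asymp\sqrt T$. A policy with $\widetilde O(\sqrt T)$ average regret at norm $1$ has regret $\widetilde\Omega(T)$ at norm $\sqrt T$. In contrast, NDB-Ada with $R=\infty$ has weak regret $\widetilde O(\sqrt T)$ and $\widetilde O(T^{3/4})$ in these two cases.

## 5 Related Work

**Contextual Dueling Bandits.** The closest work is Verma et al. (2025), from which we take the model and the use of a greedy first arm. Bae & Lee (2026a) note that the factor $1/\kappa_\mu$ in (1) can be reduced to $1/\sqrt{\kappa_\mu}$. Oh et al. (2025) obtain variance-aware bounds with last-layer exploration. Zhang et al. (2026) remove $\kappa_\mu$ from the leading term for general reward classes. In the worst case, these bounds remain linear in the relevant dimension. Saha (2021) studies $\widetilde O(\sqrt{dT})$ regret for linear rewards. Saha & Krishnamurthy (2022) and Deb et al. (2026) give oracle-based bounds with a factor $\sqrt K$.

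**Kernel and Logistic Bandits.** Separating samples into levels to obtain independence is due to Auer (2002), and Valko et al. (2013) extended it to kernels. Kayal et al. (2025) obtain $\widetilde O(\sqrt{\gamma T})$ regret from preferences, for a fixed arm set, known $B$ and sufficiently large $T$. Bae & Lee (2026b) obtain $\widetilde O(\sqrt{dT}+d^{2.5})$ for logistic bandits with constant curvature, along with a log-determinant version. Ma & Scarlett (2026) prove an $\Omega(\sqrt{\gamma T/\log T})$ lower bound for general kernels with numerical feedback. Theorem 3 additionally tracks the number of arms per round, using blocks of arms in the spirit of the $\Omega(K^{1/4}T^{3/4})$ bound of Abe & Long (1999).

**Borrowed Techniques.** Our subsampling is a form of local case-control sampling (Fithian & Hastie, 2014), and (3) is an online Newton step (Hazan et al., 2007). Drawing levels with geometric probabilities appears in Lykouris et al. (2018). The successive projections are a variant of Lepski's method (Lepski, 1990). Chen & Frazier (2017) showed that weak regret can be easier to control in finite-armed dueling bandits. The proof of Theorem 4 adapts the argument of Lattimore (2015).

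## 6 Conclusion

We determined the minimax regret of neural dueling bandits under BTL feedback, up to logarithmic factors. We also showed that knowledge of the reward norm is unnecessary for weak regret, and in general necessary for average regret. Our constants and logarithmic factors are large, and we report no experiments. The symmetry argument relies on the logistic link, so other links remain open. The arm sets must be fixed before play; for adaptively chosen sets, $\widetilde O(\sqrt{dT})$ regret is already impossible with numerical linear rewards (Jin, 2026).

## References

- Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Bae, S. and Lee, D. (2026a). Neural logistic bandits. *ICML*. arXiv:2505.02069.
- Bae, S. and Lee, D. (2026b). Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.
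- Bengs, V., Saha, A. and Hüllermeier, E. (2022). Stochastic contextual dueling bandits under linear stochastic transitivity models. *ICML*.
- Chen, B. and Frazier, P. (2017). Dueling bandits with weak regret. *ICML*.
- Deb, R., Ghavamzadeh, M. and Banerjee, A. (2026). Conservative dueling bandits: Preference learning under baseline constraints. arXiv:2610.36708.
- Fithian, W. and Hastie, T. (2014). Local case-control sampling. *Annals of Statistics*.
- Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Kayal, A., Vakili, S., Toni, L., Shiu, D. and Bernacchia, A. (2025). Bayesian optimization from human feedback: Near-optimal regret bounds. *ICML*.
- Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.
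- Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*.
- Lykouris, T., Mirrokni, V. and Paes Leme, R. (2018). Stochastic bandits robust to adversarial corruptions. *STOC*.
- Ma, C. and Scarlett, J. (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Oh, Y., Park, J. and Paik, T. (2025). Neural variance-aware dueling bandits with deep representation and shallow exploration. arXiv:2506.01250.
- Saha, A. (2021). Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*.
- Saha, A. and Krishnamurthy, A. (2022). Efficient and optimal algorithms for contextual dueling bandits under realizability. *ALT*.
- Spielman, D. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*.
- Valko, M., Korda, N., Munos, R., Flaounas, I. and Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.
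- Verma, A., Dai, Z., Lin, X., Jaillet, P. and Low, B. K. H. (2025). Neural dueling bandits: Preference-based optimization with human feedback. *ICLR*. arXiv:2407.17112.
- Zhang, C., Li, X., Di, Q., Zhang, W. and Gu, Q. (2026). Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.
- Zhou, D., Li, L. and Gu, Q. (2020). Neural contextual bandits with UCB-based exploration. *ICML*.

## A Theoretical Analysis for NDB-Ada

### A.1 Guarantees for the Neural Network

Let $\mathbf G$ have one column $\varphi(x)$ for each round $t$ and each $x\in\mathcal X_t$. We use Lemmas B.1 and B.4 of Zhou et al. (2020). For absolute constants $C,c>0$, each of the following holds with probability at least $1-\delta'$.

- If $m\ge CL^6\epsilon^{-4}\log(TKL/\delta')$, then $\|\mathbf G^\top\mathbf G-\mathbf H\|_F\le TK\epsilon$.
- Suppose $C(mL)^{-3/2}\log^{3/2}(TKL^2/\delta')\le\tau\le cL^{-6}(\log m)^{-3/2}$. Then, on all offered arms and for all $\|\theta-\theta_0\|_2\le\tau$, the network differs from its linearization at $\theta_0$ by at most $C\tau^{4/3}L^3\sqrt{m\log m}$.

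Put $\eta=1/(T\bar B^2)$ and $\rho=3\beta\bar B\sqrt T$. Call $\theta_0$ *good* if

$$\mathbf H-\eta\mathbf I\preceq\mathbf G^\top\mathbf G\preceq2\mathbf H+\eta\mathbf I\tag{5}$$

and $|h(x;w)-\varphi(x)^\top w|\le T^{-1/2}$ for all offered $x$ and all $\|w\|_2\le\rho$. Taking $\delta'=\delta/4$, $\epsilon=\eta/(TK)$ and $\tau=\rho/\sqrt m$ shows that a polynomial width makes $\theta_0$ good with probability at least $1-\delta/2$. From now on, we fix a good $\theta_0$.

**Lemma 1.** *There is $w^\star$ with $\|w^\star\|_2\le B$ such that, for every pair $p=(x,x')$ and all $\|w\|_2\le\rho$,*

$$\big|h(x;w)-h(x';w)-u(p)-z^\top(w-w^\star)\big|\le\zeta:=4/\sqrt T.$$

*Proof.* Assumption 1, the Cauchy–Schwarz inequality and (5) give $\mathbf h\mathbf h^\top\preceq B^2\mathbf H\preceq B^2(\mathbf G^\top\mathbf G+\eta\mathbf I)$. Let $\mathbf a=(\mathbf G^\top\mathbf G+\eta\mathbf I)^{-1}\mathbf h$ and $w^\star=\mathbf G\mathbf a$. Then $\|w^\star\|_2^2+\eta\|\mathbf a\|_2^2=\mathbf h^\top\mathbf a\le B^2$. Hence

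$$\|\mathbf h-\mathbf G^\top w^\star\|_2=\eta\|\mathbf a\|_2\le\sqrt\eta B\le T^{-1/2}.$$

Adding this error and the linearization error for both arms proves the claim. ∎

### A.2 Proof of the Confidence Bound (Theorem 1)

We first describe the law of the bracket in (3).

**Lemma 2 (Symmetry).** *Fix $u\in[-2,2]$. For a learning step with error $\omega=v^k-u$, let $F_\omega$ be the distribution function of $s+\xi$, and define*

$$\Psi_u(\omega,\xi')=128\,F_\omega^{-1}(\mu(\xi'))+\mathrm{clip}_3(u+\omega)-(u+\omega).$$

*The difference quotients of $\Psi_u$ in $\omega$ lie in $[-M,-1]$, and $\Psi_u$ is $M$-Lipschitz in $\xi'$. If $|\omega|\le1$, then $\Psi_u(-\omega,-\xi')=-\Psi_u(\omega,\xi')$.*

*Proof.* First let $|u+\omega|\le3$, and write $\pi_j=\mathbb P\{s=j\}$. Since $\mu(\pm u)=\mathrm e^{\pm u/2}/(2\cosh(u/2))$,

$$\pi_{\pm1}=\alpha\,\mathrm e^{\mp\omega/2},\qquad\alpha=\frac{\mathrm e^{-3/2}}{2\cosh(u/2)}\ge0.072.$$

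We have $F_\omega(x)=\sum_{j=-1}^1\pi_j\mu(x-j)$, and therefore

$$\partial_\omega F_\omega(x)=\tfrac{\pi_1}2[\mu(x)-\mu(x-1)]+\tfrac{\pi_{-1}}2[\mu(x+1)-\mu(x)].$$

The function $\log\dot\mu$ is 1-Lipschitz. So both brackets and the density $F_\omega'(x)$ are within a factor $\mathrm e$ of $\dot\mu(x)$. Also, $\alpha\le(\pi_1+\pi_{-1})/2\le1/2$. For $Q=F_\omega^{-1}(\mu(\xi'))$, implicit differentiation gives

$$-\partial_\omega Q=\frac{\partial_\omega F_\omega(Q)}{F_\omega'(Q)}\in[\alpha\mathrm e^{-2},\mathrm e^2/2]\subset[1/128,4].$$

From $\mu(x-1)\le F_\omega(x)\le\mu(x+1)$ we get $|Q-\xi'|\le1$. Thus $0<\partial_{\xi'}Q=\dot\mu(\xi')/F_\omega'(Q)\le\mathrm e^2$, and $128\mathrm e^2<M$.

When $|u+\omega|>3$, the law $F_\omega$ equals its value at the nearest boundary point, so $\partial_\omega\Psi_u=-1$. As $\Psi_u$ is continuous, the first two claims follow.

If $|\omega|\le1$, neither $u+\omega$ nor $u-\omega$ is clipped. Negating $\omega$ swaps $\pi_1$ and $\pi_{-1}$, so $F_{-\omega}(-x)=1-F_\omega(x)$. This gives the last claim. ∎

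The next lemma is deterministic.

**Lemma 3 (Energy).** *Let $\Delta^1,\dots,\Delta^J$ be vectors and $\Delta^0=0$. At an update of grade $k$, let $\chi=z^\top\Delta^k$. Suppose that, with the updated matrices and some $a\in[1,M]$ and $r,r'\in\mathbb R$,*

$$\begin{aligned}\Delta^k&\leftarrow\Delta^k+(V^k)^{-1}z\,(r-a\chi)&&\text{if }k\ge1,\\ \Delta^{k+1}&\leftarrow\Delta^{k+1}+\tfrac1{16}(V^{k+1})^{-1}z\,(\chi+r'-z^\top\Delta^{k+1})&&\text{if }k<J.\end{aligned}$$

*For $n\in[J]$, let $P_n=\sum_{l=1}^n2^{l-n}\|\Delta^l\|_{V^l}^2$. If $k>n$, then $P_n$ is unchanged. Otherwise it increases by at most*

$$2^{k-n}(5r^2+r'^2)-\tfrac14\chi^2\,\mathbb 1\{k=n\}.$$

*Proof.* If $V_+=V+zz^\top$, then for every scalar $g$,

$$\|\Delta+V_+^{-1}zg\|_{V_+}^2-\|\Delta\|_V^2=(z^\top\Delta)^2+2g\,z^\top\Delta+g^2\|z\|_{V_+^{-1}}^2.\tag{6}$$

In the learning step, $\|z\|^2_{V_+^{-1}}\le\beta^{-2}\le1/(4M)$. With $g=r-a\chi$, the right side of (6) is at most

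$$(1-\tfrac32a)\chi^2+2r\chi+r^2\le-\tfrac14\chi^2+5r^2.$$

For the copying step, apply (6) with $z/4$ in place of $z$ and $g=(\chi+r'-z^\top\Delta^{k+1})/4$. Since $\|z/4\|_{V_+^{-1}}\le1$, the increase is at most $(\chi+r')^2/16\le(\chi^2+r'^2)/8$.

Stage $k+1$ has twice the weight of stage $k$, so the $\chi^2$ terms cancel when $1\le k<n$. If $k=0$, then $\chi=0$. If $k=n$, only the learning step affects $P_n$. ∎

*Proof of Theorem 1.* The pairs are fixed, so all grades and matrices are deterministic.

**Step 1: Gaussian representation.** Let $\Phi$ be the standard normal distribution function. For a learning step at update $i$, put $G_i=\Phi^{-1}(F_\omega(s+\xi))$. Given the past, $F_\omega(s+\xi)$ is uniform on $(0,1)$. Hence $G=(G_i)$ is a standard Gaussian vector.

Let $\psi=\mu^{-1}\circ\Phi\circ\mathrm{clip}_{\sqrt{2\iota}}$. The Mills ratio bound gives $(\mu^{-1}\circ\Phi)'(g)\le2(1+|g|)$. As $\iota\ge3$, the function $\psi$ is odd and $4\sqrt\iota$-Lipschitz. Whenever $|G_i|\le\sqrt{2\iota}$, the bracket in (3) equals $\Psi_u(\omega,\psi(G_i))$.

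**Step 2: The reference process.** Let $\widetilde\Psi_u(\omega,\xi')=\frac12[\Psi_u(\omega,\xi')-\Psi_u(-\omega,-\xi')]$. This function is odd, obeys the slope bounds of Lemma 2, and equals $\Psi_u$ for $|\omega|\le1$. Start from $Z^0=\dots=Z^J=0$. At update $i$, of grade $k$, use the old vectors and the new matrices to set

$$\begin{aligned}Z^k&\leftarrow Z^k+(V^k)^{-1}z\,\widetilde\Psi_{u(p_i)}(z^\top Z^k,\psi(G_i))&&\text{if }k\ge1,\\ Z^{k+1}&\leftarrow Z^{k+1}+\tfrac1{16}(V^{k+1})^{-1}zz^\top(Z^k-Z^{k+1})&&\text{if }k<J.\end{aligned}$$

By induction, each $Z^n$ is an odd function of $G$. The difference of two runs, with inputs $G$ and $G'$, satisfies Lemma 3 with $r'=0$ and $|r|\le4M\sqrt\iota\,|G_i-G_i'|$. So at all times and for every $n$,

$$\|Z^n(G)-Z^n(G')\|_{V^n}^2\le80M^2\iota\,\|G-G'\|_2^2.\tag{7}$$

For a fixed pair, $z^\top Z^n$ thus has mean zero and Lipschitz constant $M\sqrt{80\iota}\,\|z\|_{(V^n)^{-1}}$. By Gaussian concentration, its absolute value exceeds $\sqrt{2\iota}$ times this constant with probability at most $2\mathrm e^{-\iota}$.

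Take a union bound over times, stages and the at most $TK^2$ pairs. With probability at least $1-4JT^2K^2\mathrm e^{-\iota}$, we have at all times, for all stages and pairs,

$$|G_i|\le\sqrt{2\iota}\qquad\text{and}\qquad|z^\top Z^n|\le\beta\|z\|_{(V^n)^{-1}}.\tag{8}$$

We work on this event. Taking $G'=0$ in (7) gives $\lambda\|Z^n\|_2^2\le\beta^2T$.

**Step 3: Comparison with the estimator.** Let $\Delta^n=w^n-w^\star-Z^n$ for $n\ge1$. Suppose inductively that all parameters so far have had norm at most $\rho$. By Lemma 1,

$$v^n-u=z^\top(Z^n+\Delta^n)+\varrho_n,$$

where $|\varrho_n|\le\zeta$ for $n\ge1$ and $\varrho_0=-u$.

Consider an update of grade $k\ge1$. By (8), $|z^\top Z^k|\le1$, so the reference step may be written with $\Psi_u$ in place of $\widetilde\Psi_u$. By Lemma 2, the brackets of the two learning steps differ by $-a(\chi+\varrho_k)$ for some $a\in[1,M]$. Lemma 3 therefore applies with $|r|\le M\zeta$ and $|r'|=|\varrho_k-\varrho_{k+1}|\le2\zeta$ (take $r'=0$ if $k=J$). At grade $0$, it applies with $r=0$ and $|r'|\le2+\zeta\le6$.

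Initially $P_n\le2\lambda B^2$. Summing over the updates gives

$$P_n+\tfrac14\sum_{i:\ \text{grade }n}\chi_i^2\le2\lambda B^2+81M^2+36T2^{-n}.\tag{9}$$

Since $\lambda\ge\bar B^{-2}$, it follows that

$$\|w^n\|_2\le B+\|Z^n\|_2+\|\Delta^n\|_2\le\bar B\big(1+\beta\sqrt T+\sqrt{2+81M^2+18T}\big)\le\rho.$$

This closes the induction.

**Step 4: Parts (a) and (b).** For $n=J$, the right side of (9) is at most $W=2\lambda B^2+\beta^2/2$. A pair of grade below $J$ has $b_i(p)=0$, because $|u|\le2$. For a pair of grade $J$, (8) and (9) give

$$b_i(p)\le\big(|z^\top\Delta^J|-\beta\|z\|_{(V^J)^{-1}}\big)_+\le(\sqrt W-\beta)_+\,\|z\|_{(V^J)^{-1}}.$$

The factor $(\sqrt W-\beta)_+$ is at most $B\sqrt{2\lambda}$, and it vanishes if $\lambda B^2\le\beta^2/4$. This proves (a), and also (b) when $\lambda B^2\le\beta^2/4$. Otherwise $W\le4\lambda B^2$, and (9) gives $\sum_ib_{i-1}(p_i)^2\le4W\le16\lambda B^2$.

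**Step 5: Part (c).** Each $\log\det V^n$ grows by at most $\gamma_\lambda$ in total. We use $\log(1+x)\ge x/2$ on $[0,1]$.

An update of grade $J$ raises $\log\det V^J$ by at least $\sigma^2/(8\beta^2)$. These updates contribute at most $8\beta^2\gamma_\lambda$ to the sum.

An update of grade $k<J$ raises $\log\det V^{k+1}$ by at least $1/(32\beta^2)$. There are at most $32J\beta^2\gamma_\lambda$ such updates, and each contributes $4$. ∎

### A.3 Regret Analysis (Theorem 2)

Let $\mathbb E_t$ denote expectation given the history before round $t$. For adapted $X_t\in[0,c]$, each of the inequalities

$$\sum_t\mathbb E_tX_t\le2\sum_tX_t+2c\iota,\qquad\sum_tX_t\le2\sum_t\mathbb E_tX_t+c\iota\tag{10}$$

holds with probability at least $1-\mathrm e^{-\iota}$. Indeed, $\mathrm e^{-x}\le1-x/2$ and $\mathrm e^x\le1+2x$ on $[0,1]$, and Markov's inequality applies to the resulting exponential supermartingales.

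**Step 1: Each level has a fixed design.** Generate the preferences and the random choices in Steps 3 and 4 of the algorithm from independent uniform variables. Fix $j<J$. Condition on the variables for those two steps in all rounds. Condition also on the preference and estimator variables of the rounds with $j_t<j$.

The states of the levels below $j$ are then determined at all times, and so are all $A_{t,j}$ and $\bar x_{t,j}$. Widths do not depend on labels, so all pairs played at level $j$ are determined too. The remaining variables of level $j$ are still independent. Hence Theorem 1 applies to each estimator of level $j$.

We invoke Theorem 1 at most $JI$ times and (10) at most $2JI+2$ times. The total failure probability is at most $8J^2IT^2K^2\mathrm e^{-\iota}\le\delta/2$.

**Step 2: From played arms to active arms.** For the level-$j$ estimator with regularizer $\lambda$ at the start of round $t$, let $\sigma_{t,\lambda}$ and $b_{t,\lambda}$ be the maxima of $\sigma$ and $\min\{b,4\}$ over the pairs $(x,\bar x_{t,j})$ with $x\in A_{t,j}$.

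A pair attaining $\sigma_{t,\lambda}$ is played at level $j$ with probability at least $q_j/I$. Apply (10) to $\mathbb 1\{j_t=j\}$ times the squared width of the played pair. Theorem 1(c) gives

$$\sum_t\sigma_{t,\lambda}^2\lesssim IJ\beta^2\gamma_\lambda/q_j.\tag{11}$$

A pair attaining $b_{t,\lambda}$ is played at level $j$ with probability at least $q_j/(IK)$. In the same way, Theorem 1(b) gives

$$\sum_tb_{t,\lambda}^2\le32IK(\lambda B^2+\iota)/q_j.$$

By Theorem 1(a), this sum is zero unless $\lambda B^2>\beta^2/4\ge\iota$. By Theorem 1(a) and (11), it is also $\lesssim IJ\lambda B^2\gamma_\lambda/q_j$. Together,

$$\sum_tb_{t,\lambda}^2\lesssim IJ\lambda B^2\min\{K,\gamma_\lambda\}/q_j.\tag{12}$$

**Step 3: The scores compete with every $\lambda$.** Define

$$e_{t,j}=\max_{x\in A_{t,j}}|S_{t,j}(x)-u(x,\bar x_{t,j})|\le4.$$

Fix $\lambda\in\Lambda$. After the projection onto the interval for $\lambda$, the error is at most $2\sigma+b+\zeta$. Projecting onto any interval leaves the error no larger than the maximum of the previous error and the distance from $u$ to that interval. For a later regularizer $\lambda'<\lambda$, this distance is at most its excess error plus $\zeta$. Therefore

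$$e_{t,j}\le2\sigma_{t,\lambda}+\zeta+\max_{\lambda'\in\Lambda,\ \lambda'\le\lambda}b_{t,\lambda'}.$$

The right side of (12) is non-decreasing in $\lambda$, and $I,J,\beta\lesssim\iota$. Squaring and summing over $t$ yields

$$\sum_te_{t,j}^2\lesssim\frac{\iota^4}{q_j}\min_{\lambda\in\Lambda}\big\{\gamma_\lambda+\lambda B^2\min\{K,\gamma_\lambda\}\big\}\lesssim\frac{\iota^4D}{q_j}.\tag{13}$$

To justify the last step, take any $\lambda>0$. If $\lambda\le\max\Lambda$, the smallest grid point $\lambda'\ge\lambda$ satisfies $\lambda'\le2\lambda$ or $\lambda'B^2\le2$. Moving to $\lambda'$ costs a factor of at most $3$. If $\lambda>\max\Lambda$, note that $\max\Lambda\ge LT$ and that $\|z\|_2^2\le8L$ by (5). So $\gamma_{\max\Lambda}\le9$, and moving to $\max\Lambda$ costs a factor of at most $9$.

**Step 4: Instantaneous regret.** Let $x^\circ$ be the best arm of $A_{t,j}$. By the definitions of $e_{t,j}$ and $A_{t,j+1}$,

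$$f(x^\circ)-f(\bar x_{t,j+1})\le2e_{t,j},\qquad f(x^\circ)-f(x)\le2e_{t,j}+2\varepsilon_j\quad\text{for }x\in A_{t,j+1}.$$

If $x^\circ$ is eliminated, the first bound improves to $2(e_{t,j}-\varepsilon_j)$. So the best active reward drops at level $j$ by at most $2(e_{t,j}-\varepsilon_j)_+\le e_{t,j}^2/(2\varepsilon_j)$.

Put $\Xi_t=\sum_{j<J}e_{t,j}^2/(2\varepsilon_j)$. If $j_t\ge1$, let $U_t=2e_{t,j_t-1}$ and $U_t'=\min\{\varepsilon_{j_t-1},2\}$. If $j_t=0$, let $U_t=2$ and $U_t'=0$. No round has regret above $2$. Hence round $t$ has weak regret at most $\Xi_t+U_t$ and average regret at most $\Xi_t+U_t+U_t'$.

**Step 5: Summation.** Since $q_j\varepsilon_j=R/T$, (13) gives $\sum_t\Xi_t\lesssim\iota^5TD/R$. We also have $q_{j+1}=2q_j$, $q_0\le1/T$ and $\sum_j\sqrt{q_j}\lesssim1$. By the Cauchy–Schwarz inequality and (13),

$$\sum_t\mathbb E_tU_t\le2+4\sum_{j<J}q_j\Big(T\sum_te_{t,j}^2\Big)^{1/2}\lesssim\iota^2\sqrt{TD},\qquad\sum_t\mathbb E_tU_t'\le2JR.$$

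Apply the second inequality of (10) to $U_t$ and $U_t'$. This proves the weak regret bound. The average regret bound follows because $\iota^2\sqrt{TD}\le\iota R+\iota^5TD/R$. ∎

## B Theoretical Analysis for Section 4

The logistic log-partition function has second derivative at most $1/4$, so

$$\mathrm{KL}\big(\mathrm{Ber}(\mu(u))\,\|\,\mathrm{Ber}(\mu(u'))\big)\le(u-u')^2/8.$$

Suppose instances $0$ and $a$ differ only in the reward of arm $a$, by an amount $\epsilon$. Let $n_a$ count the duels that contain $a$. The chain rule and Pinsker's inequality bound the total variation distance between the laws of the histories by

$$\mathrm{TV}\le\tfrac\epsilon4\sqrt{\mathbb E_0n_a}.\tag{14}$$

### B.1 Proof of Theorem 3

**Part (a).** The map $A\mapsto\log\det(\mathbf I+A)$ is monotone and subadditive on positive semidefinite matrices. Also, $zz^\top\preceq2\varphi(x)\varphi(x)^\top+2\varphi(x')\varphi(x')^\top$. With (5), these facts give

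$$\gamma_\lambda\le1+4\big(2\Gamma(\lambda)+T\eta/\lambda\big).$$

As $\lambda_B\ge\bar B^{-2}$, we get $\gamma_{\lambda_B}\le8D_B+5$. Moreover, $\lambda_BB^2\min\{K,\gamma_{\lambda_B}\}\le\max\{\gamma_{\lambda_B},D_B\}$. Evaluating (2) at $\lambda_B$ proves the claim.

**Part (b).** We first find $N$ well-separated arms. Choose $T$ points whose NTK matrix $\mathbf A$ satisfies $\log\det(\mathbf I+\mathbf A/\lambda_B)\ge D_B/2$, and let $\mathbf P=\mathbf A(\mathbf A+\lambda_B\mathbf I)^{-1}$. The eigenvalues of $\mathbf A/\lambda_B$ are at most $c_LTB^2$, and $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$. Hence

$$\operatorname{tr}\mathbf P\ge D_B/(2\ell_B)\ge4N.$$

We use the restricted invertibility theorem of Spielman & Srivastava (2012), with parameter $1/2$. It states that a matrix $Y$ with $T$ columns has at least $\lfloor\|Y\|_F^2/(4\|Y\|_2^2)\rfloor$ columns whose Gram matrix has all eigenvalues at least $\|Y\|_F^2/(4T)$. Apply it to $Y=\mathbf P^{1/2}$. Since $\mathbf P\preceq\mathbf I$ and $\mathbf A\succeq\lambda_B\mathbf P$, we obtain $N$ distinct points whose NTK matrix is at least $(\lambda_BN/T)\mathbf I$.

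Let $k=\min\{K,N\}$, $n=\lfloor N/k\rfloor$, $\tau=\lfloor T/n\rfloor$ and $\epsilon=\frac13\sqrt{N/T}$. Note that $N\le T/4$, so $\epsilon\le1$. Form $n$ disjoint blocks of $k$ of these points. Offer each block for $\tau$ consecutive rounds, and offer a single arm in any remaining rounds. In each block, independently, give reward $\epsilon$ to one uniformly random arm. All other points have reward $0$.

The minimum-norm interpolant of these rewards has squared norm at most

$$\frac{n\epsilon^2T}{\lambda_BN}=\frac n{9\lambda_B}\le B^2,$$

because $n\le\max\{1,D_B/K\}=\lambda_BB^2$. So Assumption 1 holds.

Fix a block and the rewards of all other blocks, and consider the history up to the end of that block. Let instance $0$ give reward zero to the whole block. Then $\sum_an_a\le2\tau$, where $a$ ranges over the block. Since $nk\ge N/2$, we have $\epsilon^2\tau/k\le2/9$. By (14) and Jensen's inequality, the average of $\mathrm{TV}$ over $a$ is at most $\frac\epsilon4\sqrt{2\tau/k}\le1/6$. For $k\ge3$, this gives

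$$\frac1k\sum_a\mathbb E_an_a\le\frac{2\tau}k+\frac\tau6\le\frac{5\tau}6.$$

Every duel of the block that omits the rewarded arm has weak regret $\epsilon$. Summing over the blocks, the expected weak regret is at least $n\epsilon\tau/6\ge\epsilon T/12=\sqrt{NT}/36$. Some choice of rewarded arms attains this average.

For $k=2$, let $n_a'$ be half the number of slots occupied by $a$. Then $\sum_an_a'=\tau$, and the average of $\mathbb E_an_a'$ is at most $\tau/2+\tau/6$. The block has average regret $\epsilon(\tau-n_a')$, so the same bound follows. ∎

### B.2 Proof of Theorem 4

Take $d$ large enough, and let $x_0$ be orthogonal to $x_1,\dots,x_{K-1}$. Give the latter vectors a common pairwise inner product, chosen by continuity so that $H(x_i,x_j)=c_L-1/T$ for $i\ne j$. The NTK matrix of this domain is $\mathbf I/T$ plus a positive semidefinite matrix of rank at most two. Hence

$$D_1\le\Gamma(1)\le2\log(1+c_LT)+1,\qquad D_{\sqrt T}\le\Gamma(1/T)\le K\log(1+c_LT^2).$$

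Offer all $K$ arms in every round, and let $\Delta=(K-1)/(8R)\le1/8$. Consider the function

$$g=H(x_0,\cdot)-\frac1{K-1}\sum_{i\ge1}H(x_i,\cdot).$$

It satisfies $g(x_0)\ge1/2$ and takes a common non-positive value on the other arms. Its squared norm is $g(x_0)-g(x_1)\ge1/2$. So $f_0=\Delta g/\|g\|^2$ has norm at most $\sqrt2\Delta\le1$, satisfies $|f_0|\le\Delta$, and favours $x_0$ by exactly $\Delta$.

The hypothesis on the policy gives $\frac\Delta2\sum_{a\ge1}\mathbb E_0n_a\le R$. Some arm $a\ge1$ therefore has

$$\mathbb E_0n_a\le\frac{2R}{\Delta(K-1)}=\frac1{4\Delta^2}\le\frac T2.$$

Raise the reward of this arm by $2\Delta$. The new reward is bounded by $3\Delta\le1$. Its norm is at most $\sqrt2\Delta+2\Delta\sqrt T\le\sqrt T$, because the NTK matrix is at least $\mathbf I/T$.

By (14), $\mathrm{TV}\le1/4$, so $\mathbb E_an_a\le3T/4$. Every duel without $a$ now has weak regret at least $\Delta$. Thus

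$$\mathbb E_a\,\mathfrak R_T^w\ge\frac{\Delta T}4=\frac{(K-1)T}{32R}.\qquad∎$$
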